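# What the source-sizing matrix of multidimensional ICA measures: a sharp bound on the ranks of higher-order cumulant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ould-Baba, Antoni and Robin have introduced a matrix $\mathcal R$ whose eigenvalues are $(n_i+1)/2$ for a mixture of independent vector sources with dimensions $n_i$ and cumulant matrices of full rank. This paper asks what $\mathcal R$ measures when no mixing model is assumed. First, it is proved that the real number $d=2\lambda_{\max}(\mathcal R)-1$ always acts as a source dimension: the ranks of the cumulant matrices never exceed the values that $n/d$ sources of dimension $d$ would give. Second, equality is shown to force $d$ to be an integer and the cumulants to split into blocks. This yields a converse of the sizing result, for equal or different dimensions. Third, the matrix $\mathcal R$ alone is shown to force a block structure when $d=1$, and for no larger integer $d$. The argument also sharpens Macaulay's bound for Hilbert functions when the space of quadrics is semistable.

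*Keywords:* Multidimensional Independent Component Analysis; Higher-order cumulant; Source dimension; Prolongation; Hilbert function.

## 1. Introduction

Multidimensional independent component analysis (MICA) [4] models a whitened random vector of dimension $n$ as

$$\mathbf x=\mathbf A_1\mathbf s_1+\cdots+\mathbf A_p\mathbf s_p, \tag{1}$$

where $\mathbf A=(\mathbf A_1\ \cdots\ \mathbf A_p)$ is orthogonal and the sources $\mathbf s_i\in\mathbb R^{n_i}$ are independent. With irreducible sources the decomposition is essentially unique [14, 8], but the dimensions $n_i$ are seldom known beforehand.

Ould-Baba, Antoni and Robin [12] have found a simple way to obtain them. They form the projector onto the range of the fourth-order cumulant matrix $c_4(\mathbf x)$ and add up its $n$ diagonal blocks. If each $c_4(\mathbf s_i)$ has the largest possible rank, the resulting matrix is [12, Proposition 7]

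$$\mathcal R=\mathbf A\,\operatorname{bdiag}\Big(\tfrac{n_1+1}{2}\mathbf I_{n_1},\ldots,\tfrac{n_p+1}{2}\mathbf I_{n_p}\Big)\mathbf A'. \tag{2}$$

An eigenvalue $\lambda$ is thus read as a dimension $2\lambda-1$. However, $\mathcal R$ can be computed for any vector with enough moments, and the reading need not even be an integer. Two questions arise:

- does the reading constrain the cumulants of a vector that does not obey model (1)?
- what must be added to the spectrum of $\mathcal R$ to guarantee that sources of the indicated dimensions are present?

These questions do not appear to have been considered. Identifiability of partitioned models from cumulant tensors is studied in Ref. [6], and the finest common block structure of given matrices can be computed as in Ref. [10]. Neither relates a spectrum to the ranks of cumulant matrices.

The closest results belong to commutative algebra, since the ranks $h_k$ of the successive unfoldings of a symmetric tensor form a Hilbert function. Macaulay's theorem [9] gives the best bound on such a function in terms of $h_2$ alone. When $h_2$ is proportional to $n$, it allows $h_k$ of order $n^{k/2}$. The linear inequalities

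$$(k+1)h_{k+1}\le (n+k)h_k \tag{3}$$

also hold; see Boij and Smith [1, Theorem 2.1]. **The main result of this paper is that $n$ can be replaced in (3) by $d=2\lambda_{\max}(\mathcal R)-1$.** One always has $d\le n$, and the resulting bound on $h_k$ is linear in $n$ for fixed $d$.

For spaces spanned by monomials, this is a counting statement akin to the bounds on cliques in graphs of bounded degree [15]. The general proof combines successive generic contractions, as in Cartan's test [3] and Green's proof of Macaulay's theorem [7], with the differentiation of a moving kernel, in the spirit of Flanders [5].

Section 2 fixes the setting and section 3 defines $\mathcal R$ on arbitrary orders. Section 4 states the rank bound. Section 5 treats the case of equality and the converse of (2), and section 6 gives examples. The proofs are deferred to the Appendices.

## 2. Generalities

### 2.1. Assumptions

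The vector $\mathbf x\in\mathbb R^n$ is centered and white. A nonempty set $\mathcal O\subset\{3,4,\ldots\}$ of orders is fixed, and $\mathbf x$ has moments of these orders. Model (1) is not assumed. All statements concern exact cumulants.

The cumulant tensor of order $r$ is denoted by $\kappa_r$. The cumulant matrix $c_r(\mathbf x)$ of Ref. [12] is its unfolding of size $n^{\lceil r/2\rceil}\times n^{\lfloor r/2\rfloor}$.

Random vectors are said to be *uncoupled* if all their cross-cumulants with orders in $\mathcal O$ vanish. If $\mathcal O$ contains every $r\ge3$ and $\mathbb E\,e^{\epsilon\|\mathbf x\|}<\infty$ for some $\epsilon>0$, then uncoupled projections of $\mathbf x$ on orthogonal subspaces are independent, because their cumulant generating function splits.

### 2.2. Notations

Vector spaces are complex, and real spaces are identified with their complexifications. A prime denotes the transpose and a star the conjugate transpose. Orthogonality refers to the Hermitian product, and $\mathbf P_T$ is the orthogonal projector onto $T\subset\mathbb C^n$.

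The space of symmetric tensors in $T^{\otimes k}$ is written $S^kT$, and $S^k=S^k\mathbb C^n$. Thus $S^2$ consists of the symmetric matrices. The contraction of $F\in S^{k+1}$ with $u\in\mathbb C^n$ is

$$(\partial_uF)_{i_1\ldots i_k}=\sum_i u_iF_{i\,i_1\ldots i_k}.$$

Contractions commute, and $\partial_uM=Mu$ for a matrix. For a tensor or a subspace $\mathcal G$, the span of all its contractions is written $\partial\mathcal G$.

The *prolongations* of a subspace $\mathcal L\subset S^2$ are

$$\mathcal F_2(\mathcal L)=\mathcal L,\qquad \mathcal F_{k+1}(\mathcal L)=\{F\in S^{k+1}:\ \partial F\subset\mathcal F_k(\mathcal L)\}.$$

Finally, for real $d\ge-1$, let

$$b_1(d)=1,\qquad b_k(d)=\frac{(d+1)(d+2)\cdots(d+k-1)}{k!}. \tag{4}$$

For a positive integer $d$, one has $d\,b_k(d)=\binom{d+k-1}{k}=\dim S^k\mathbb C^d$.

## 3. Contracted cumulants and the sizing matrix

**Definition 1** (spaces of contracted cumulants). For $k\ge1$, let

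$$\mathcal C_k=\sum_{r\in\mathcal O,\ r>k}\partial^{\,r-k}\kappa_r\subset S^k,\qquad h_k=h_k(\mathbf x)=\dim\mathcal C_k .$$

The space $\mathcal C_2$ is the span of the contracted cumulant matrices that the SJADE algorithms of Ref. [12] block-diagonalize. Since $\partial\mathcal C_{k+1}\subset\mathcal C_k$, one has $\mathcal C_k\subset\mathcal F_k(\mathcal C_2)$ for $k\ge2$. Likewise, $\kappa_r\in\mathcal F_r(\mathcal C_2)$ for $r\in\mathcal O$.

When $\mathcal O=\{r\}$ and $k<r$, $h_k$ is the rank of the $n^k\times n^{r-k}$ unfolding of $\kappa_r$. In that case

$$h_k=h_{r-k},\qquad h_{\lfloor r/2\rfloor}=\operatorname{rank}c_r(\mathbf x). \tag{5}$$

**Definition 2** (sizing matrix). For a subspace $\mathcal L\subset S^2$ with orthonormal basis $(V_a)$, let

$$\mathcal R(\mathcal L)=\sum_aV_aV_a^* .$$

This does not depend on the basis. The *sizing matrix* of $\mathbf x$ is $\mathcal R=\mathcal R(\mathcal C_2)$.

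For $\mathcal O=\{4\}$, the $V_a$ may be taken as the eigenmatrices of $c_4(\mathbf x)$ with nonzero eigenvalues. Definition 2 then returns the matrix of Ref. [12]. The following properties are elementary; (ii) is the computation behind (2).

**Proposition 1.**

(i) *The map $\mathcal L\mapsto\mathcal R(\mathcal L)$ is additive on orthogonal sums, and hence increasing.*

(ii) *$\mathcal R(S^2T)=\frac{\dim T+1}{2}\mathbf P_T$.*

(iii) *$\mathbf P_T\mathcal R(\mathcal L)\mathbf P_T=0$ if and only if $\mathcal L\subset S^2T^\perp$.*

(iv) *If the $T_i$ are mutually orthogonal and $\mathcal L\subset\bigoplus_iS^2T_i$, then $\mathcal F_k(\mathcal L)\subset\bigoplus_iS^kT_i$.*

*Proof.* See Appendix A. □

The sizing matrix limits how much of $\mathcal L$ can concentrate on a subspace $U\subset\mathbb C^n$. Let $U^\circ=\{a:\ a'u=0\text{ for all }u\in U\}$, and put

$$\mathcal L^1(U)=\{M\in\mathcal L:\ a'Mb=0\text{ for all }a,b\in U^\circ\},\qquad \mathcal L^2(U)=\{M\in\mathcal L:\ MU^\circ=0\},$$

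$$w(U)=\dim\mathcal L^1(U)+\dim\mathcal L^2(U).$$

**Lemma 2.** *For every subspace $U$, $\;w(U)\le2\operatorname{tr}\big(\mathbf P_U\mathcal R(\mathcal L)\big)$.*

*Proof.* See Appendix A. □

## 4. Bounding the ranks by means of the sizing matrix

The algebraic core of the paper is the next lemma.

**Lemma 3** (growth of prolongations). *Let $\mathcal L\subset S^2$ and $d\in\mathbb R$ satisfy*

$$w(U)\le(d+1)\dim U\quad\text{for all subspaces }U\subset\mathbb C^n. \tag{6}$$

*Then, for every $k\ge1$ and every subspace $\mathcal G\subset\mathcal F_{k+1}(\mathcal L)$,*

$$(k+1)\dim\mathcal G\le(d+k)\dim\partial\mathcal G. \tag{7}$$

*Proof.* See Appendix B. □

By Lemma 2, condition (6) holds whenever $\mathcal R(\mathcal L)\preceq\frac{d+1}2\mathbf I_n$. This leads to the main result.

**Theorem 4** (rank bound). *Let $d=2\lambda_{\max}(\mathcal R)-1$. For every $k\ge1$,*

$$(k+1)h_{k+1}\le(d+k)h_k,\qquad h_k\le n\,b_k(d). \tag{8}$$

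*In particular, for $r\in\mathcal O$ and $k=\lfloor r/2\rfloor$,*

$$\operatorname{rank}c_r(\mathbf x)\le n\,\frac{(d+1)(d+2)\cdots(d+k-1)}{k!}. \tag{9}$$

*When $d$ is a positive integer dividing $n$, equality in (9) is attained by $n/d$ independent sources of dimension $d$.*

*Proof.* See Appendix C. □

Theorem 4 answers the first question. For instance, with $\mathcal R$ computed on order 6, every vector satisfies

$$\operatorname{rank}c_6(\mathbf x)\le \frac{n(d+1)(d+2)}6.$$

The fourth-order matrix of Ref. [12] also acquires a meaning as a count of parameters. Applying (7) to the full prolongations shows that the tensors $\kappa_4$ whose cumulant matrix has its range inside that of $c_4(\mathbf x)$ form a space of dimension at most $n\,b_4(d)$.

**Remark 1.** A direct use of projectors gives much less. The space $\mathcal C_{k+1}$ lies in both $\mathcal C_k\otimes\mathbb C^n$ and $(\mathbb C^n)^{\otimes(k-1)}\otimes\mathcal C_2$. Taking the trace of the product of the two projectors yields $h_{k+1}\le\lambda_{\max}(\mathcal R)h_k$. The resulting bound is exponential in $k$, whereas (8) grows like $k^{d-1}$. Table 1 compares them with Macaulay's bound.

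| Bound on | $h_3$ | $h_4$ | $h_5$ | $h_{10}$ |
|---|---|---|---|---|
| Macaulay [9] | 560 | 2380 | 8568 | 1144066 |
| Projectors (Remark 1) | 315 | 945 | 2835 | 688905 |
| Theorem 4 | 245 | 490 | 882 | 7007 |

Table 1: Bounds for $n=35$ and $\mathcal R=3\mathbf I_{35}$, so that $h_2=105$ and $d=5$. On high enough orders, the last row is attained by seven sources of dimension 5.

Theorem 4 uses only the largest eigenvalue. The other eigenvalues can be taken into account at the price of rounding and a factor $k/2$.

**Proposition 5.** *Let $(d_i+1)/2$, $i=1,\ldots,n$, be the eigenvalues of $\mathcal R$. For every $k\ge2$,*

$$h_k\le\frac k2\sum_{i=1}^nb_k\big(\lceil d_i\rceil\big). \tag{10}$$

*Proof.* See Appendix C. □

For comparison, model (1) with sources of full rank gives $h_k=\sum_ib_k(d_i)$.

Condition (6) involves no inner product, so Lemma 3 also applies outside statistics. A subspace of quadrics is *semistable* if the closure of the $SL_n$-orbit of its Plücker vector does not contain zero [11].

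**Corollary 6.** *Let $I\subset\mathbb C[t_1,\ldots,t_n]$ be a homogeneous ideal containing no nonzero linear form, and let $H$ be the Hilbert function of the quotient. If $I_2$ is semistable, then for every $k\ge1$,*

$$(k+1)H(k+1)\le\Big(\frac{2H(2)}{n}+k-1\Big)H(k).$$

*Proof.* See Appendix C. □

## 5. Certified sizing of sources

### 5.1. The case of equality

For $k=1$, equality in (7) holds with $\mathcal G=\mathcal L$ as soon as $\mathcal R(\mathcal L)=\frac{d+1}2\mathbf I_n$. From $k=2$ on, equality is rigid.

**Lemma 7** (rigidity). *Let $\mathcal R(\mathcal L)\preceq\frac{d+1}2\mathbf I_n$ and $k\ge2$. Suppose that a nonzero subspace $\mathcal G\subset\mathcal F_{k+1}(\mathcal L)$ gives equality in (7). Then $d$ is a positive integer and*

$$\mathcal G=S^{k+1}T_1\oplus\cdots\oplus S^{k+1}T_p$$

*for mutually orthogonal subspaces $T_i\subset\mathbb C^n$ of dimension $d$.*

*Proof.* See Appendix D. □

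Although Lemma 7 involves a single dimension $d$, it can be applied to each eigenspace of $\mathcal R$ separately. This answers the second question.

**Theorem 8** (converse of the sizing result). *Let $(d+1)/2$ be any positive eigenvalue of $\mathcal R$, with eigenspace $E$ of dimension $m$, and let $k\ge3$. Then*

$$\dim(\mathcal C_k\cap S^kE)\le m\,b_k(d). \tag{11}$$

*Moreover, the following statements are equivalent:*

(a) *equality holds in (11), and $\mathbf P_E\in\mathcal C_2$;*

(b) *$d$ is a positive integer dividing $m$, and $E$ is the orthogonal sum of $m/d$ real subspaces of dimension $d$. The projections $\mathbf s_i$ of $\mathbf x$ on these subspaces are uncoupled from each other and from the projection on $E^\perp$, and each has full rank $h_k(\mathbf s_i)=\binom{d+k-1}{k}$.*

*Proof.* See Appendix E. □

The condition $\mathbf P_E\in\mathcal C_2$ serves only to make the blocks real. For $\mathcal O=\{6\}$ and $k=3$, the rank condition in (b) is the irreducibility criterion of Ref. [12, Eq. (55)].

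### 5.2. The ICA case

It is observed in Ref. [12] that scalar sources give $\mathcal R=\mathbf I_n$. For $d=1$, the symmetry (5) makes equality automatic, so the converse needs no rank test.

**Corollary 9.** *Let $\mathcal O=\{r\}$ with $r\ge4$. Then $\mathcal R\preceq\mathbf I_n$ if and only if*

$$\kappa_r=\sum_{i=1}^n\gamma_i\,y_i^{\otimes r}$$

*for an orthonormal basis $(y_i)$ of $\mathbb C^n$. If in addition $\mathbf I_n\in\mathcal C_2$, then all $\gamma_i$ are nonzero and the basis can be chosen real.*

*Proof.* See Appendix E. □

Such unitarily decomposable tensors are described by polynomial equations in Ref. [2]. Corollary 9 characterizes them by a single eigenvalue.

### 5.3. An algorithm on order 6

Theorem 8 turns the sizing procedure into a decision procedure.

**Algorithm 1** (sixth-order sizing with certificate).

- Whiten $\mathbf x$, and compute an orthonormal basis $(V_a)$ of the span $\mathcal C_2$ of the contracted cumulant matrices of order 6.
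- Diagonalize $\mathcal R=\sum_aV_aV_a^*$.
- For each eigenvalue $\lambda>0$, with multiplicity $m$ and eigenprojector $\mathbf P$, set $d=2\lambda-1$.
- Accept $m/d$ sources of dimension $d$ in this eigenspace if $\mathbf P\in\mathcal C_2$ and

$$\operatorname{rank}c_6(\mathbf x)-\operatorname{rank}\big((\mathbf I_{n^3}-\mathbf P^{\otimes3})\,c_6(\mathbf x)\big)=\frac{m(d+1)(d+2)}6. \tag{12}$$

The left side of (12) is $\dim(\mathcal C_3\cap S^3E)$. The algorithm therefore accepts exactly when statement (b) holds on order 6.

## 6. Examples

The following examples show that the hypotheses of section 5 are needed. Every real symmetric tensor of order $r\ge3$ is a cumulant tensor [13, Proposition 5.3]. After adding Gaussian noise and rescaling, a positive multiple of it is the cumulant tensor of a white vector. It is thus enough to specify $\kappa_r$.

### 6.1. False readings for every $d\ge2$

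Let $d\ge3$. Take a connected $(d-1)$-regular graph on $n=2d$ vertices, such as $K_{d,d}$ minus a perfect matching. Let

$$\mathbf x\ \propto\ \sum_i\xi_i\,\mathbf e_i+\sum_{\text{edges }\{i,j\}}\xi_{ij}\,(\mathbf e_i+\mathbf e_j)+\mathbf z,$$

where the $\xi$ are independent centered Poisson variables of variance 1. The independent Gaussian vector $\mathbf z$ is chosen to make the covariance scalar.

Then $\kappa_r\propto\sum_a a^{\otimes r}$, where $a$ runs over the mixing vectors. The matrices $aa'$ are linearly independent, hence so are the higher tensor powers. On every order $r\ge4$, $\mathcal C_2$ therefore consists of all symmetric matrices supported on the diagonal and the edges, and

$$\mathcal R=\tfrac{d+1}2\,\mathbf I_{2d}.$$

This is the value given by two sources of dimension $d$. Yet the graph is connected, so $\mathcal C_2$ has no nontrivial invariant subspace and $\mathbf x$ is irreducible. Test (12) detects the error. For the hexagon, where $d=3$, its left side is 12 and its right side is 20.

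For $d=2$, take the tensor $\kappa_4$ associated with the form $t_1t_2t_3t_4$. Then $\mathcal C_2$ consists of the $4\times4$ symmetric matrices with zero diagonal, which have no nontrivial common invariant subspace. Nevertheless $\mathcal R=\frac32\mathbf I_4$, as for two sources of dimension 2.

### 6.2. Complex blocks and order 3

Let $y=(1,\mathrm i)'/\sqrt2$ and $\kappa_r=y^{\otimes r}+\bar y^{\otimes r}$ with $r\ge4$. Then $\mathcal R=\mathbf I_2$, and (11) is an equality for $k=3$. But $\mathcal C_2$ consists of the traceless symmetric matrices, so there are no real scalar sources. The condition $\mathbf P_E\in\mathcal C_2$ cannot be dropped.

Finally, the form $t_1t_2t_3$ gives $\mathcal R=\mathbf I_3$, while $\mathcal C_2$ contains no matrix of rank one. Corollary 9 thus fails on order 3.

## 7. Conclusion

The dimension read from the largest eigenvalue of the sizing matrix is meaningful without any mixing model. It bounds the growth of the ranks of the cumulant matrices, and mixtures of independent sources attain the bound. Conversely, one rank equality and one membership test per eigenvalue decide whether uncoupled sources of full rank and of the indicated dimension are present.

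Two points are not settled here. It is left open whether the factor $k/2$ in (10) can be removed, which would give a single sharp bound involving the whole spectrum. The behavior of the test with estimated cumulants has not been analyzed.

## Appendix A. Proofs of Proposition 1 and Lemma 2

*Proof of Proposition 1.* Point (i) follows by joining orthonormal bases. For (ii), take an orthonormal basis $(t_i)$ of $T$ and use the basis $t_it_i'$, $(t_it_j'+t_jt_i')/\sqrt2$, $i<j$, of $S^2T$.

For (iii), note that $\operatorname{tr}(\mathbf P_T\mathcal R(\mathcal L))=\sum_a\|\mathbf P_TV_a\|^2$. A symmetric matrix has range in $T^\perp$ exactly when it belongs to $S^2T^\perp$.

For (iv), express $F\in\mathcal F_k(\mathcal L)$ in a basis adapted to the $T_i$ and to the complement of their sum. Fixing all indices but two gives a matrix of $\mathcal L$. Hence any two indices of a nonzero entry belong to the same $T_i$. □

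*Proof of Lemma 2.* Let $P=\mathbf P_U$ and $Q=\mathbf I_n-P$, so that $Q'$ has range $U^\circ$. The maps

$$\Pi_1M=M-QMQ',\qquad \Pi_2M=PMP'$$

are orthogonal projectors of $S^2$, and the range of $\Pi_i$ meets $\mathcal L$ in $\mathcal L^i(U)$. If $\Pi$ is the projector onto $\mathcal L$, then $\dim\mathcal L^i(U)\le\operatorname{tr}(\Pi\Pi_i)$. Since $(\Pi_1+\Pi_2)M=PM+MP'$,

$$w(U)\le\sum_a\big(\|PV_a\|^2+\|V_aP'\|^2\big)=2\operatorname{tr}\big(P\,\mathcal R(\mathcal L)\big).\qquad\square$$

## Appendix B. Proof of Lemma 3

The proof is an induction on $k$, for which the statement must be extended to subspaces that depend on parameters. Write $\mathcal F_k=\mathcal F_k(\mathcal L)$.

**Definition 3.** Let $\Omega$ be a nonempty connected open subset of $(\mathbb C^n)^j\times\mathbb C^q$, with points $\omega=(u_1,\ldots,u_j,z)$. A *$j$-family* in $\mathcal F_k$ is a subspace $\mathcal G(\omega)\subset\mathcal F_k$ of constant dimension, depending holomorphically on $\omega$, such that

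$$\partial_{u_i}F=0\quad\text{for all }F\in\mathcal G(\omega),\ i=1,\ldots,j.$$

A fixed subspace is a $0$-family. The kernel and image of a holomorphic matrix have constant dimensions and vary holomorphically outside a proper analytic subset. Finitely many such subsets will be removed from $\Omega$ without mention, so that all the subspaces below have constant dimensions.

**Lemma 10** (moving kernels). *Let $\mathcal K$ be a $j$-family in $\mathcal L$, and let $U=\partial\mathcal K$. Then*

$$2\dim\mathcal K+j\dim U\le w(U). \tag{B.1}$$

*Proof.* The space $U$ is the sum of the ranges of the matrices of $\mathcal K$. By symmetry, $U^\circ$ is their common kernel. Thus $\mathcal K\subset\mathcal L^2(U)$ and $u_1,\ldots,u_j\in U^\circ$.

Fix a point of $\Omega$, and consider at that point the linear map

$$\varepsilon:\mathcal L^1(U)\to(\mathbb C^n)^j,\qquad N\mapsto(Nu_1,\ldots,Nu_j).$$

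Its kernel contains $\mathcal L^2(U)$. It will be shown that its image contains $U^j$.

Extend any $M\in\mathcal K$ to a local holomorphic section of $\mathcal K$. Let a dot denote differentiation when $u_i$ moves in a direction $y\in\mathbb C^n$, all other variables being fixed. Since $\mathcal L$ does not move, $\dot M\in\mathcal L$.

For local sections $a,b$ of $U^\circ$, differentiating $a'Mb=0$ gives $a'\dot Mb=0$, because $Ma=Mb=0$. Hence $\dot M\in\mathcal L^1(U)$. Differentiating the identities $Mu_l=0$ gives

$$\dot Mu_i=-My,\qquad \dot Mu_l=0\quad(l\ne i).$$

The vectors $My$ span $U$, and $i$ is arbitrary. So the image of $\varepsilon$ contains $U^j$, and

$$\dim\mathcal L^1(U)\ge\dim\mathcal L^2(U)+j\dim U.$$

Together with $\dim\mathcal L^2(U)\ge\dim\mathcal K$, this gives (B.1). □

Lemma 3 is the case $j=0$ of the following claim: *under (6), every $j$-family $\mathcal G$ in $\mathcal F_{k+1}$ satisfies*

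$$(k+1)\dim\mathcal G\le(d-j+k)\dim\partial\mathcal G. \tag{B.2}$$

**Case $k=1$.** This follows from (B.1) and (6).

**Case $k\ge2$.** Assume the claim for all families in $\mathcal F_k$. Put $\mathcal H=\partial\mathcal G$, and adjoin to $\omega$ new variables $v_1,\ldots,v_n$ forming a basis of $\mathbb C^n$.

Let $\mathcal G_l$ and $\mathcal H_l$ be the subspaces of $\mathcal G$ and $\mathcal H$ annihilated by $\partial_{v_1},\ldots,\partial_{v_l}$. Thus $\mathcal G_0=\mathcal G$, $\mathcal H_0=\mathcal H$ and $\mathcal G_n=\mathcal H_n=0$. For $0\le l<n$, define

$$\mathcal K_l=\partial_{v_{l+1}}\mathcal G_l,\qquad \mathcal W_l=\partial_{v_{l+1}}\mathcal H_l .$$

Since contractions commute,

$$\mathcal K_l\subset\mathcal H_l,\qquad\partial\mathcal K_l\subset\mathcal W_l. \tag{B.3}$$

The rank-nullity theorem gives

$$\dim\mathcal G=\sum_l\dim\mathcal K_l,\qquad \dim\mathcal H_l=\sum_{m\ge l}\dim\mathcal W_m .$$

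The first inclusion in (B.3) therefore yields Cartan's inequality,

$$\dim\mathcal G\le\sum_l\dim\mathcal H_l=\sum_l(l+1)\dim\mathcal W_l. \tag{B.4}$$

A second estimate comes from the induction hypothesis. Both $\mathcal K_l$ and $\mathcal H_l$ are $(j+l)$-families in $\mathcal F_k$, with distinguished variables $u_1,\ldots,u_j,v_1,\ldots,v_l$. If $\mathcal H_l\neq0$, the hypothesis applied to $\mathcal H_l$ shows that $d-j-l+k-1>0$. Applied to $\mathcal K_l$, it then gives

$$k\dim\mathcal K_l\le(d-j-l+k-1)\dim\partial\mathcal K_l\le(d-j-l+k-1)\dim\mathcal W_l. \tag{B.5}$$

If $\mathcal H_l=0$, all three terms of (B.5) vanish.

Now sum (B.5) over $l$ and add (B.4). The index $l$ cancels from the coefficients, leaving

$$(k+1)\dim\mathcal G\le(d-j+k)\sum_l\dim\mathcal W_l=(d-j+k)\dim\mathcal H .\qquad\square$$

## Appendix C. Proofs of Theorem 4, Proposition 5 and Corollary 6

*Proof of Theorem 4.* By Lemma 2, $\mathcal L=\mathcal C_2$ satisfies (6). Apply Lemma 3 to $\mathcal G=\mathcal C_{k+1}$, and use $\partial\mathcal C_{k+1}\subset\mathcal C_k$ and $d+k\ge0$. This gives the first inequality in (8), and the second follows from $h_1\le n$. Inequality (9) follows from $\operatorname{rank}c_r(\mathbf x)=\dim\partial^{\,r-k}\kappa_r\le h_k$.

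For sharpness, choose real vectors $a$ whose powers $a^{\otimes k}$ form a basis of $S^k\mathbb C^d$. Since $r-k\ge k$, a source with cumulant tensor proportional to $\sum_a a^{\otimes r}$ has a cumulant matrix of rank $d\,b_k(d)$. For $r\ge4$, its contracted matrices span $S^2\mathbb C^d$. So $n/d$ independent copies give $\mathcal R=\frac{d+1}2\mathbf I_n$ and equality in (9). For $r=3$, the right side of (9) is $n$ whatever $\mathcal R$ is, and the same copies attain it. □

*Proof of Proposition 5.* Take $\mathcal L=\mathcal C_2$ and a generic basis $v_1,\ldots,v_n$. Let $f_{k,l}$ be the dimension of the subspace of $\mathcal F_k$ annihilated by $\partial_{v_1},\ldots,\partial_{v_l}$, and put $e_i=\lceil d_i\rceil+1$.

For $k=2$, these subspaces form an $l$-family in $\mathcal L$. Lemmas 10 and 2 give

$$2f_{2,l}\le\operatorname{tr}\big(\mathbf P_U(2\mathcal R-l\,\mathbf I_n)\big)\le\sum_i(e_i-l)_+ .$$

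As in (B.4), one has $f_{k+1,l}\le\sum_{m\ge l}f_{k,m}$. Induction on $k$ yields

$$2f_{k,l}\le\sum_i\binom{(e_i-l)_++k-2}{k-1}.$$

For $l=0$, the right side is $k\sum_ib_k(\lceil d_i\rceil)$, and $h_k\le f_{k,0}$. □

*Proof of Corollary 6.* The annihilators $\mathcal G_k\subset S^k$ of the spaces $I_k$ have dimensions $H(k)$ and satisfy $\partial\mathcal G_{k+1}\subset\mathcal G_k$. The space $\mathcal L=\mathcal G_2$ is semistable, since its Plücker vector is identified $SL_n$-equivariantly with that of $I_2$.

Given $U$ of dimension $u$, let $g_t\in SL_n$ act by $t^{n-u}$ on $U$ and by $t^{-u}$ on a complement. Choose a basis adapted to $\mathcal L^2(U)\subset\mathcal L^1(U)\subset\mathcal L$. As $t\to0$, the images of its three groups of elements are $O(t^{2n-2u})$, $O(t^{n-2u})$ and $O(t^{-2u})$.

The image of the Plücker vector is thus $O(t^{\,n\,w(U)-2uH(2)})$. It cannot tend to zero, so (6) holds with $d+1=2H(2)/n$. Lemma 3 applied to $\mathcal G_{k+1}$ completes the proof. □

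## Appendix D. Proof of Lemma 7

A subspace will be called *extremal* if it gives equality in (7). Let $\mathcal G\subset\mathcal F_{k+1}$ be nonzero and extremal, with $k\ge2$, and use the notation of Appendix B with $j=0$. Inequalities (B.4) and (B.5) must all be equalities. Hence, whenever $\mathcal H_l\ne0$,

$$\mathcal K_l=\mathcal H_l,\qquad\partial\mathcal H_l=\mathcal W_l,\qquad k\dim\mathcal H_l=(d-l+k-1)\dim\mathcal W_l. \tag{D.1}$$

Taking $l=0$ shows that $\partial\mathcal G$ is extremal too. Steps 1 to 3 treat the case $k=2$, where $\mathcal H=\partial\mathcal G\subset\mathcal L$.

**Step 1: $\mathcal H$ contains many matrices of rank one.** Let $l$ be the last index with $\mathcal H_l\ne0$, and write $v=v_{l+1}$. The map $\partial_v:\mathcal H_l\to\mathcal W_l$ is bijective, so (D.1) gives $2=d-l+1$. Thus $d=l+1$ is a positive integer.

Since $\partial\mathcal H_l=\mathcal W_l$, each $a\in\mathbb C^n$ defines an endomorphism $X_a$ of $\mathcal H_l$ through

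$$\partial_vX_aM=\partial_aM .$$

These endomorphisms commute. Indeed, by (D.1) any $M\in\mathcal H_l$ equals $\partial_vF$ for some $F\in\mathcal G_l$. Then $X_aM=\partial_aF$, so $\partial_vX_bX_aM=\partial_b\partial_aF$, which is symmetric in $a$ and $b$.

Let $M\neq0$ be a common eigenvector of the $X_a$. For every $a$, the vector $Ma$ is a multiple of $Mv$. Hence $M=yy'$ for some $y\ne0$, and $v_1'y=\cdots=v_{d-1}'y=0$.

The algebraic cone $Z=\{y:\ yy'\in\mathcal H\}$ therefore meets a generic subspace of codimension $d-1$ outside the origin. Consequently $\dim Z\ge d$.

**Step 2: $Z$ contains a linear space of dimension $d$.** Let $y$ be a smooth point of $Z$, of unit norm, at which $Z$ has dimension $e\ge d$. Its tangent space $T$ contains $y$, because $Z$ is a cone. Differentiating $zz'\in\mathcal H$ along $Z$ gives $yt'+ty'\in\mathcal H$ for all $t\in T$.

Take an orthonormal basis $y,t_2,\ldots,t_e$ of $T$. Complete the matrices $yy'$ and $(yt_i'+t_iy')/\sqrt2$ into an orthonormal basis $(V_a)$ of $\mathcal L$. These first $e$ matrices send $\bar y$ to $y$ and to the $t_i/\sqrt2$. Therefore

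$$\frac{d+1}2\ \ge\ y^*\mathcal R(\mathcal L)\,y=\sum_a\|V_a\bar y\|^2\ \ge\ \frac{e+1}2 .$$

It follows that $e=d$ and that the remaining $V_a$ annihilate $\bar y$. In particular, $\mathcal L\bar y=T$.

For $z\in Z$ close to $y$, one has $(zz')\bar y\in T$ and $z'\bar y\neq0$, so $z\in T$. A neighborhood of $y$ in $Z$ is thus a $d$-dimensional submanifold of $T$, that is, an open subset of $T$. Hence $S^2T\subset\mathcal H$.

**Step 3: this space splits off.** Let $\mathcal L^\sharp$ be the orthogonal complement of $S^2T$ in $\mathcal L$. By Proposition 1(i) and (ii),

$$0\preceq\mathbf P_T\mathcal R(\mathcal L^\sharp)\mathbf P_T=\mathbf P_T\mathcal R(\mathcal L)\mathbf P_T-\tfrac{d+1}2\mathbf P_T\preceq0 .$$

By (iii), $\mathcal L^\sharp\subset S^2T^\perp$. By (iv), $\mathcal F_3(\mathcal L)=S^3T\oplus\mathcal F_3(\mathcal L^\sharp)$.

Let $\mathcal G^\sharp$ be the projection of $\mathcal G$ on the second summand. Then $\mathcal H=S^2T\oplus\partial\mathcal G^\sharp$. Since $3\dim S^3T=(d+2)\dim S^2T$,

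$$3\dim\mathcal G^\sharp\ge3\dim\mathcal G-3\dim S^3T=(d+2)\dim\partial\mathcal G^\sharp .$$

By Lemma 3 applied to $\mathcal L^\sharp$, the space $\mathcal G^\sharp$ is extremal. Induction on $\dim\mathcal H$ gives $\mathcal H=\bigoplus_{i=1}^pS^2T_i$, with mutually orthogonal $T_i$ of dimension $d$.

**Step 4: arbitrary $k\ge2$.** The spaces $\mathcal G,\partial\mathcal G,\ldots,\partial^{k-2}\mathcal G$ are nonzero and extremal, and the last one lies in $\mathcal F_3$. By the previous steps, $\partial^{k-1}\mathcal G=\bigoplus_{i=1}^pS^2T_i$. Proposition 1(iv) gives $\mathcal G\subset\bigoplus_iS^{k+1}T_i$.

The chain of equalities also gives

$$\dim\mathcal G=p\binom{d+1}2\prod_{m=2}^k\frac{d+m}{m+1}=p\binom{d+k}{k+1}.$$

The inclusion is therefore an equality. □

## Appendix E. Proofs of Theorem 8 and Corollary 9

*Proof of Theorem 8.* Let $\mathcal L=\mathcal C_2\cap S^2E$ and $\mathcal G=\mathcal C_k\cap S^kE$, so that $\mathcal G\subset\mathcal F_k(\mathcal L)$. By Proposition 1(i),

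$$\mathcal R(\mathcal L)=\mathbf P_E\mathcal R(\mathcal L)\mathbf P_E\preceq\mathbf P_E\mathcal R\,\mathbf P_E=\tfrac{d+1}2\mathbf P_E .$$

Applying (7) $k-1$ times gives

$$\dim\mathcal G\le b_k(d)\dim\partial^{k-1}\mathcal G\le m\,b_k(d),$$

which is (11).

Assume (a). Since $d>-1$, all factors of $b_k(d)$ are positive. So $\mathcal G$ is nonzero and extremal, and $\partial^{k-1}\mathcal G=E$. By Lemma 7, $\mathcal G=\bigoplus_iS^kT_i$, where $E$ is the orthogonal sum of the $d$-dimensional spaces $T_i$.

The subspace $\bigoplus_iS^2T_i$ of $\mathcal C_2$ already contributes $\frac{d+1}2\mathbf P_E$ to $\mathcal R$. Proposition 1(i) and (iii) then give

$$\mathcal C_2=\bigoplus_iS^2T_i\ \oplus\ \mathcal L^\sharp,\qquad\mathcal L^\sharp\subset S^2E^\perp. \tag{E.1}$$

For $y\in T_i$, (E.1) implies $\mathcal C_2\,\bar y\subset T_i$. The space $E$ is real and $\mathbf P_E\in\mathcal C_2$, so $\bar y=\mathbf P_E\bar y\in T_i$. Each $T_i$ is therefore real.

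By Proposition 1(iv), $\kappa_r\in\bigoplus_iS^rT_i\oplus S^rE^\perp$ for all $r\in\mathcal O$. This says that the projections are uncoupled.

For uncoupled projections, $\mathcal C_k$ is the direct sum of the corresponding spaces of the projections. Indeed, contracting $\kappa_r$ once with a vector of one block removes all the other blocks. Hence $h_k(\mathbf s_i)=\dim S^kT_i$, which proves (b).

Conversely, under (b), the same direct sum gives $\mathcal C_k\cap S^kE=\bigoplus_iS^kT_i$, of dimension $m\,b_k(d)$. Contraction gives $S^2T_i\subset\mathcal C_2$. Since the $T_i$ are real, $\mathbf P_E=\sum_i\mathbf P_{T_i}\in\mathcal C_2$. □

*Proof of Corollary 9.* If $\kappa_r$ has the stated form, then $\mathcal R=\sum_{\gamma_i\neq0}y_iy_i^*\preceq\mathbf I_n$.

Conversely, let $\mathcal R\preceq\mathbf I_n$ and $\kappa_r\ne0$. Lemma 3 with $d=1$, together with (5), gives

$$h_{r-1}\le h_{r-2}\le\cdots\le h_1=h_{r-1}.$$

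So $\mathcal C_{r-1}$ is nonzero and extremal, and $r-1\ge3$. By Lemma 7 and contraction, $\mathcal C_2=\bigoplus_iS^2T_i$ for mutually orthogonal lines $T_i$. Proposition 1(iv) gives the decomposition of $\kappa_r$.

If $\mathbf I_n\in\mathcal C_2$, there must be $n$ such lines, so no $\gamma_i$ vanishes. The lines are real by the argument following (E.1). □
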